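# Exponential Lower Bounds for Consistent Moment-Matching Filters in Mapping under Pose Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower bounds are proved for Bayes filters that map $M$ binary cells from uncertain poses and that compress the posterior by moment matching after every reading. The filters start from the uniform prior, use the correct likelihood, and retain at least the cell marginals. Two scenarios are treated. In the first, each belief has at most two poses, one of which may observe all the cells without noise. Every fixed family of statistics of dimension $d<2^M$ then converges with positive probability, on some instance, to the map that is wrong in every cell. For a sufficiently accurate sensor and belief, the probability tends to one when $d=o(2^M/M^{16})$. A filter that adaptively chooses marginals on up to $cM/\log M$ cells fails in the same way, with probability tending to one at any fixed noise level. In the second scenario, the sensor reads one cell with noise and beliefs have at most $K$ poses. Retaining all $k$-cell marginals then guarantees consistency if and only if $k\ge K$.

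## 1 Introduction

This paper asks how much of the posterior a Bayesian mapper must keep in order to converge to the true map when its pose is uncertain. Chakravorty and Saha [1] motivate their frequentist estimator by a conflict between computation and consistency. From a small example they conclude that a Bayesian estimate can be consistent only if the joint distribution of the cells is maintained.

Their argument does not establish this. It tests whether the true map is a fixed point of the update, but a point mass at the true map survives both Bayes' rule and marginalization. (The calculation after Eq. (49) of [1] drops a prior factor that vanishes at the true map.) It also leaves open the many filters that lie between independent cells and the full joint distribution. We show that the conclusion nevertheless holds in the worst case for every moment-matching filter with fixed statistics that include the cell marginals. Not one statistic can be omitted.

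In the filtering literature, these methods are called assumed-density filters. Boyen and Koller [2] bound their error when the hidden state mixes, which a static map does not do. Opper [3] studies the asymptotic efficiency of a Gaussian version, and Minka [4] documents their sensitivity to the order of the data.

In robotics, the map posterior factorizes for certain sensors when poses are known [5], and Thrun [6] discusses the errors that independence causes for other sensors. For Gaussian simultaneous localization and mapping (SLAM), dropping correlations [7] or sparsifying the information matrix [8] is known to cause overconfidence. Thin junction tree filters [9] choose the retained correlations adaptively. The examples in [1, 7, 8] are the closest earlier work, and each concerns particular approximations. We know of no earlier inconsistency theorem for arbitrary statistics, or for adaptively chosen marginals of high order. Our tools are standard: information projection [10], leverage scores [11], fixed point theorems and random walks.

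Section 2 gives the model and the problems. Section 3 constructs a hard instance with two poses, and Section 4 proves the lower bounds for it. Section 5 finds the exact order of correlation needed with a single-cell sensor.

## 2 Preliminaries

### 2.1 Model

The true map is $x^*\in\{0,1\}^M$, and the surroundings of these $M$ cells are known. A *survey* is a probability distribution on a finite set of beliefs over poses. At each time, independently, a belief $b$ is drawn from the survey, a pose $s$ from $b$, and a reading $z$ from $p(z|s,x^*)$. The estimator sees $(b,z)$. The likelihood of a candidate map $y$ is
$$p(z|b,y)=\sum_s b(s)\,p(z|s,y).$$
This is Problem 2 of [1] for a deterministic environment. A survey is *identifying* if distinct maps give distinct laws of $(b,z)$.

Let $\Phi$ be a linear space of real functions on $\{0,1\}^M$ containing $1,y_1,\dots,y_M$. Let $\Pi_\Phi q$ be the distribution of maximum entropy that gives every function in $\Phi$ the same expectation as $q$. If $q$ is positive, then $\Pi_\Phi q$ is the unique positive distribution with these expectations whose logarithm lies in $\Phi$ [10]. The *moment-matching filter* is
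$$q_0=\text{uniform},\qquad \tilde q_t(y)\propto q_{t-1}(y)\,p(z_t|b_t,y),\qquad q_t=\Pi_{\Phi_t}\tilde q_t. \tag{1}$$
It is *fixed* if $\Phi_t=\Phi$ for all $t$.

Write $y_S=\prod_{i\in S}y_i$. A *marginal space* is the span of $\{y_S:S\in\mathcal F\}$, where $\mathcal F$ contains all singletons and is closed under taking subsets. It retains the joint marginal of each set in $\mathcal F$. The *order-$k$ filter* uses all sets of size at most $k$.

The filter is *consistent* if $q_t(x^*)\to1$ almost surely. It *inverts the map* on a run if $q_t(\mathbf 1-x^*)\to1$. The exact filter, with $\dim\Phi=2^M$, is consistent on every identifying survey by the law of large numbers for log-likelihood ratios.

### 2.2 Problem Formulation

**Problem 1 (Two poses).** *If every belief has at most two poses, how large must the spaces $\Phi_t$ be to guarantee consistency on identifying surveys?*

**Problem 2 (Single-cell readings).** *If the sensor reads one cell and every belief has at most $K$ poses, which orders $k$ guarantee consistency on identifying surveys?*

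Throughout, $0<\eta<1/2$ is a noise level and $\Lambda=\log\frac{1-\eta}{\eta}$. For bits $w,v$, put $\nu(w|v)=1-\eta$ if $w=v$, and $\nu(w|v)=\eta$ otherwise.

## 3 The Look-Alike Survey

### 3.1 Construction

**Range finder.** Place the cells in a row at positions $1,\dots,M$, with a known wall at $M+1$ and free space elsewhere. The sensor reports exactly the first obstacle within distance $M$. If there is none, it reports a bit $w$, which is the state of the cell at distance $M+1$ passed through $\nu$.

Pose $s_0$ is at position $0$ and looks along the row. Pose $s_j$ looks at cell $j$ perpendicularly to the row, from distance $M+1$. Fix $\beta\in(3/4,1)$ and define the beliefs
$$b_j=\beta\,\delta_{s_0}+(1-\beta)\,\delta_{s_j},\qquad b_j'=\delta_{s_j}.$$
The survey draws $j$ uniformly, and then uses $b_j$ with probability $\beta$ and $b'_j$ otherwise. It is identifying because it contains every $b'_j$.

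The true map is the empty row, $x^*=0$. Every reading is then a bit $w$. Under $b_j$, an echo might come either from the wall or from cell $j$. With $1_0$ the indicator of the map $0$,
$$p(w|b_j,y)=\beta\,\nu(w|1)\,1_0(y)+(1-\beta)\,\nu(w|y_j).$$
Thus every likelihood that occurs is proportional to
$$\nu(w|y_j)\,\bigl(1+a\,1_0(y)\bigr),\qquad 0\le a\le\bar a:=\frac1{\eta(1-\beta)}, \tag{2}$$
with $a=0$ for $b_j'$.

**Camera.** The same likelihoods can be produced for any $x^*$. Let a pose specify a list of $M+1$ cells. The camera returns the first $M$ exactly and the last through $\nu$. Pose $s_j$ shows a known strip with pattern $x^*$, followed by cell $j$. The other pose of $b_j$ shows the $M$ unknown cells, followed by a known cell in state $1-x_j^*$. This models a new place that looks like one already mapped. Relabel the states of each cell so that $x^*=0$, and relabel $w$ along with cell $j$. We obtain (2) again, with the same law of $(j,w,a)$.

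**Remark 1.** The estimator of [1] is consistent on these surveys if cell $j$ is updated only from $b'_j$, as [1] allows. It becomes the scalar Robbins–Monro recursion with increment $w-\eta-(1-2\eta)P_j$, which converges with steps $1/n$. The bounds below therefore concern the recursion (1), which uses every reading. They are not memory bounds for arbitrary estimators.

### 3.2 The Reference Filter

Let $\pi_t$ be the product distribution obtained from the uniform prior by using only the factors $\nu(w|y_j)$ of (2). Its log-odds $h_{j,t}$ for cell $j$ moves by $\pm\Lambda$ whenever $j$ is drawn. A downward step has probability
$$p=\beta^2\eta+(1-\beta^2)(1-\eta)<\tfrac12 .$$
Hence each $h_{j,t}$ grows linearly, and $\pi_t(\mathbf 1)\to1$ almost surely. To show that (1) inverts the map, it suffices to keep $\log(q_t/\pi_t)$ bounded.

Two facts about these walks will be used. First, let $D_j=-\min_{t\ge0}h_{j,t}/\Lambda$. The step sequences of different cells are independent, so the $D_j$ are independent. By the gambler's ruin formula,
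$$\Pr(D_j\ge n)=\kappa^n,\qquad \kappa=p/(1-p)<1. \tag{3}$$
Second, put $\rho_\theta=(1-p)e^{-\theta\Lambda}+pe^{\theta\Lambda}$, which is less than one for small $\theta>0$. We have $Ee^{-\theta h_{j,t}}=(1-(1-\rho_\theta)/M)^t$. So whenever $\rho_\theta<1$,
$$Z_\theta:=\sum_{t\ge1}\sum_{j}e^{-\theta h_{j,t}}\quad\text{satisfies}\quad EZ_\theta\le\frac{M^2}{1-\rho_\theta}. \tag{4}$$

## 4 Inconsistency

In (2), the factor that corrects the reference filter acts on a single map. We show that the projection erases nearly all of its effect, and that what remains is summable over time.

### 4.1 Adaptively Chosen Marginals

When the retained marginals change, earlier errors are projected again. We need a norm in which this cannot amplify them. For $f=\sum_S f_Sy_S$, put
$$\|f\|=\sum_S|f_S|\,(4M)^{|S|}.$$
Then $\|fg\|\le\|f\|\|g\|$ and $\|f\|_\infty\le\|f\|$.

**Lemma 1.** *Let $\pi$ be a positive product distribution, $\Phi$ a marginal space, and $T$ the orthogonal projection of $L^2(\pi)$ onto $\Phi$. Let $\tilde q\propto\pi(e^r+\psi)$, where $\psi\ge0$ and $\|r\|+2\|T\psi\|\le1/5$. Then $\Pi_\Phi\tilde q\propto\pi e^{r'}$ for some $r'$ with*
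$$\|r'\|\le\|r\|+2\|T\psi\|.$$

**Proof:** Let $\mu_i$ be the means of $\pi$. The functions $\prod_{i\in U}(y_i-\mu_i)$ are orthogonal, and $T$ keeps exactly those with $U\in\mathcal F$. For $S\in\mathcal F$ we have $Ty_S=y_S$. For $S\notin\mathcal F$ of size $n$, expanding $y_S$ in this basis gives
$$\|Ty_S\|\le\sum_{U\subsetneq S}(4M+1)^{|U|}\le n(4M+2)^{n-1}\le\frac{e^{1/2}}4(4M)^n\le\tfrac12\|y_S\|.$$
In particular, $T$ has operator norm at most one.

Write $r=u+v$, where $u$ collects the monomials indexed by $\mathcal F$. Then $\|r\|=\|u\|+\|v\|$ and $\|Tv\|\le\|v\|/2$. Let $N(g)=e^g-1-g$. By its power series, $N$ has Lipschitz constant at most $e^{1/5}-1<1/4$ on the ball $\|g\|\le1/5$.

We seek $r'=u+f$ with $f\in\Phi$. The moments match if $Te^{u+f}=T(e^{u+v}+\psi)$, that is, if
$$f=Tv+T\psi+T\bigl[N(u+v)-N(u+f)\bigr].$$
On the ball $\|f\|\le\|v\|+2\|T\psi\|$ of $\Phi$, we have $\|u+f\|\le1/5$. The right side is therefore a contraction in $f$, and its norm is at most
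$$\tfrac12\|v\|+\|T\psi\|+\tfrac14\bigl(2\|v\|+2\|T\psi\|\bigr)\le\|v\|+2\|T\psi\|.$$
So it has a fixed point in this ball. Since $\log\pi+u+f\in\Phi$, uniqueness identifies the normalized $\pi e^{u+f}$ with $\Pi_\Phi\tilde q$. *Q.E.D.*

**Proposition 1.** *Fix $\eta\in(0,1/2)$ and $\beta\in(3/4,1)$. There is $c>0$ such that the following holds for all large $M$. Let each $\Phi_t$ be a marginal space whose sets have size at most $k\le cM/\log M$, chosen by any rule, possibly depending on the data. On the range-finder survey, the filter inverts the map with probability at least $1-e^{-cM}$.*

**Proof:** Let $T_t$ be the projection of Lemma 1 for $\pi_t$ and $\Phi_t$. Suppose that
$$4\bar a\sum_{t\ge1}\|T_t1_0\|\le\tfrac15. \tag{5}$$
If $q_{t-1}\propto\pi_{t-1}e^{r}$ with $\|r\|\le1/5$, then (2) gives $\tilde q_t\propto\pi_t(e^r+ae^{r(0)}1_0)$, and $ae^{r(0)}\le2\bar a$. Starting from $r_0=0$, Lemma 1 and induction give
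$$q_t\propto\pi_te^{r_t},\qquad\|r_t\|\le4\bar a\sum_{i\le t}\|T_i1_0\|\le\tfrac15 .$$
Thus (5) implies inversion, almost surely.

To verify (5), expand $1_0=\prod_i[(1-\mu_i)-(y_i-\mu_i)]$, where $1-\mu_i=1/(1+e^{h_{i,t}})$. There are at most $(M+1)^k$ retained sets, and $(M+1)(4M+1)\le10M^2$. Hence
$$\|T_t1_0\|\le(10M^2)^k\max_{|S|\le k}\prod_{i\notin S}\frac1{1+e^{h_{i,t}}}.$$

Call cell $i$ *good* if $D_i=0$, and put $g=1-\kappa$. By (3) and the Chernoff bound, at least $gM/2$ cells are good, except with probability $e^{-gM/8}$. Fix $\theta\in(0,1]$ with $\rho_\theta<1$. The factor of a good cell is at most $\min(1/2,e^{-\theta h_{i,t}})$. Use the second bound for one good cell outside $S$, and the first for the others. This gives
$$\sum_t\|T_t1_0\|\le2\,(20M^2)^k\,2^{-gM/2}\,Z_\theta .$$
By (4), $Z_\theta\le2^{gM/4}$ except with exponentially small probability. For small $c$ we also have $(20M^2)^k\le2^{gM/8}$. So (5) holds for large $M$, on an event that does not depend on the choice of the spaces. *Q.E.D.*

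### 4.2 Arbitrary Fixed Statistics

Now let $\Phi$ be any fixed space of dimension $d<2^M$. The orthogonal projector of $\mathbb R^{2^M}$ onto $\Phi$ has trace $d$. Its diagonal entries are the leverage scores of [11], and one of them is at most $\lambda:=d/2^M$. Take the corresponding map as $x^*$, and relabel it as $0$. Then $f(0)^2\le\lambda\sum_yf(y)^2$ for all $f\in\Phi$. Equivalently,
$$|f(0)|\le A\,|f|_*,\qquad |f|_*^2=\sum_{y\ne0}f(y)^2,\qquad A=\sqrt{\frac{\lambda}{1-\lambda}}. \tag{6}$$
A marginal space is invariant under each flip $y_i\mapsto1-y_i$. All its leverage scores are therefore equal, and the empty map may be taken as $x^*$.

**Lemma 2.** *Assume (6). Let $\log q\in\Phi$ and $m=\min_{y\ne0}q(y)/q(0)$. If $\tilde q\propto q(1+a1_0)$ with $0\le 3aA<m$, then $\Pi_\Phi\tilde q\propto qe^f$ for some $f$ with*
$$\|f\|_\infty\le\frac{3aA'}{m},\qquad A'=\max(A,A^2).$$

**Proof:** Scale the projection to the total mass of $q(1+a1_0)$, and write it as $qe^f$ with $f\in\Phi$. The moment equations say that $f$ minimizes, over $\Phi$, the convex function
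$$\Psi(f)=\sum_yq(y)\bigl(e^{f(y)}-1-f(y)\bigr)-a\,q(0)f(0).$$
Since $\Psi(0)=0$, we have $\Psi(sf)\le0$ for $0\le s\le1$.

The function $e^v-1-v$ is nonnegative, and is at least $v^2/3$ for $|v|\le1$. So whenever $|sf|_*\le1$,
$$\frac m3\,|sf|_*^2\le a\,sf(0)\le aA\,|sf|_* .$$
As $3aA<m$, this excludes $|sf|_*=1$. Hence $|f|_*<1$, and taking $s=1$ gives $|f|_*\le3aA/m$. Finally, (6) bounds $f(0)$. *Q.E.D.*

**Proposition 2.** *Let $\Phi$ be fixed, of dimension $d<2^M$. There is a true map such that the following hold on its camera survey.*

*(a) For all $\eta\in(0,1/2)$ and $\beta\in(3/4,1)$, the filter inverts the map with positive probability.*

*(b) If $\eta\le1/100$ and $\beta=1-\eta$, it does so with probability at least*
$$1-\frac{4M}{\sqrt\eta}\;e^{2M\sqrt\eta}\Bigl(\frac d{2^M}\Bigr)^{1/8}.$$

*If $\Phi$ is a marginal space, both statements also hold for the empty map and the range finder.*

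**Proof:** Choose $x^*$ as in (6), and put
$$m_t=\min_{y\ne0}\frac{\pi_t(y)}{\pi_t(0)}=\min_{S\ne\emptyset}\exp\sum_{j\in S}h_{j,t},\qquad X=\sum_{t\ge1}\frac1{m_t}.$$
The walks grow linearly, so $X<\infty$ almost surely.

Suppose that $q_{t-1}\propto\pi_{t-1}e^r$ with $\|r\|_\infty\le1/2$. The function $q=\pi_te^r$ has its logarithm in $\Phi$, and its value of $m$ is at least $m_t/3$. If $9\bar aA'/m_t<1$, Lemma 2 shows that the next step changes $r$ by at most this amount in the maximum norm. By induction, $\|r\|_\infty\le1/2$ for all time on the event
$$18\,\bar aA'X\le1. \tag{7}$$
On this event the filter almost surely inverts the map.

(a) With positive probability, the first $nM$ readings consist of $n$ readings $w=1$ from each $b_j'$. The filter then equals the reference filter, and all log-odds equal $n\Lambda$. Restart the argument at this time. The remaining sum of $1/m_t$ is at most $e^{-n\Lambda}$ times an independent copy of $X$. For large $n$, it satisfies (7) with positive probability.

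(b) The bound is trivial unless $\lambda\le1/2$, and then $A'\le\sqrt{2\lambda}$. Here $\bar a=\eta^{-2}$, $p\le3\eta$ and $e^\Lambda\le1/\eta$. It follows that $\rho_{1/2}<1/2$ and $\kappa e^{\Lambda/2}\le3.1\sqrt\eta$. Let $G=\exp(\Lambda\sum_jD_j)$. By (3) and (4),
$$EG^{1/2}\le(1-3.1\sqrt\eta)^{-M}\le e^{4M\sqrt\eta},\qquad EZ_{1/2}\le2M^2 .$$
Since $1/m_t\le G\max_je^{-h_{j,t}}$, we have $X\le GZ_{1/2}^2$. The Cauchy–Schwarz inequality gives
$$EX^{1/4}\le\sqrt2\,Me^{2M\sqrt\eta}.$$
By Markov's inequality, (7) fails with probability at most $(18\eta^{-2}\sqrt{2\lambda})^{1/4}EX^{1/4}$. The resulting constant $18^{1/4}2^{5/8}$ is less than $4$. *Q.E.D.*

Part (a) answers Problem 1 for fixed filters: a guarantee of consistency requires $d=2^M$. Part (b) shows that failure on these instances is typical for dimensions nearly that large:

- With $\eta=M^{-2}$, the probability of inversion tends to one whenever $d=o(2^M/M^{16})$.
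- With fixed $\gamma\in(0,1)$ and fixed $\eta\le(\gamma/25)^2$, it tends to one exponentially fast whenever $d\le2^{(1-\gamma)M}$. For any $\alpha<1/2$, a suitable $\gamma$ covers all order-$k$ filters with $k\le\alpha M$.

### 4.3 Numerical Example

Take $M=100$, $\eta=0.1$ and $\beta=0.9$, and suppose the first reading is an echo under $b_j$. Its likelihood is $0.82$ for the true map, $0.09$ for maps with $y_j=1$, and $0.01$ for all other maps.

Bayes' rule multiplies the probability of the true map by about $16.4$. That probability is still far too small to affect the cell marginals, so the marginal of cell $j$ moves from $0.5$ to about $0.9$. After projection onto independent cells, the probability of the true map has instead been multiplied by about $0.2$. Echoes make up $74.8\%$ of all readings, so these losses accumulate.

## 5 Application: Single-Cell Sensors

The look-alike survey uses a pose that observes many cells without noise. We now remove this feature and solve Problem 2. A pose is a cell, and the reading is its state passed through $\nu$:
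$$p(1|b,y)=\eta+(1-2\eta)\sum_ib(i)\,y_i .$$

Identify maps with subsets of the cells, and let $\Phi$ be the order-$k$ space. Let $I$ delete all monomials of degree above $k$, so that $If$ agrees with $f$ on sets of size at most $k$. Call $(u,y)$ a *critical pair* if $u\subset y$ and $|u|\le k<|y|$. Let $\omega(q)$ be the largest ratio $q(y)/q(u)$ over critical pairs. When $\omega$ is small, projection acts almost as $I$ does.

**Lemma 3.** *Fix $M>k$ and a finite set of real functions $\ell$. There are $C,\omega_0>0$ with the following property. If $\log q\in\Phi$, $\omega(q)\le\omega_0$ and $\tilde q\propto qe^\ell$, then*
$$\Pi_\Phi\tilde q\propto qe^{I\ell+f}\quad\text{with}\quad\|f\|_\infty\le C\omega(q).$$

**Proof:** For $|u|\le k$, let $g_u$ be $I$ applied to the indicator of the point $u$. It vanishes except on supersets of $u$, and every $f\in\Phi$ equals $\sum_uf(u)g_u$. The measures $qe^{I\ell+f}$ and $qe^\ell$ give $g_u$ the same integral exactly when
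$$e^{f(u)}=1+\sum_{y\supset u,\ |y|>k}g_u(y)\,\frac{q(y)}{q(u)}\;\frac{e^{\ell(y)}-e^{I\ell(y)+f(y)}}{e^{\ell(u)}}.$$
If all the coordinates $f(u)$ lie in $[-1,1]$, the sum is uniformly $O(\omega(q))$. For small $\omega_0$, the logarithms of the right sides therefore define a continuous map of this cube into itself. Brouwer's theorem gives a solution, which is $O(\omega(q))$. Uniqueness identifies it with the projection. *Q.E.D.*

**Proposition 3.** *Fix $\eta\in(0,1/2)$ and integers $k,K\ge1$. With the single-cell sensor, the order-$k$ filter is consistent for all $M$, all true maps, and all identifying surveys with at most $K$ poses per belief, if and only if $k\ge K$. If $k<K$, it inverts the map with positive probability on one such instance.*

**Proof:** If $k\ge K$, every log-likelihood lies in $\Phi$, and the filter is exact.

Let $k<K$. Represent a candidate map by the set $y$ of cells on which it is *correct*, so that the inverted map is $\emptyset$. This relabeling preserves $\Phi$. Let $L(y)$ be the expected log-likelihood of one reading, and put $H=IL-L(\emptyset)$. We construct a survey for which
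$$H(y)<H(u)\ \text{ for all critical pairs},\qquad H(y)<0\ \text{ for all }y\ne\emptyset. \tag{8}$$

*Step 1: pair beliefs.* Put weight $1/2$ on each of two cells $i,j$, one truly occupied and one truly empty. Both readings are then equally likely. Up to a constant, the expected log-likelihood is
$$-c_0(y_i+y_j-2y_iy_j),\qquad c_0=-\tfrac12\log(4\eta(1-\eta))>0.$$
For $k=1$, take $M=2$ and this one belief. Then $H(y)=-c_0|y|$, and (8) holds. Steps 2 and 3 treat $k\ge2$.

*Step 2: block beliefs.* Take a block of $k+1$ cells, of which only the first is truly occupied. Give that cell weight $\frac12+\epsilon$, and divide the remaining weight equally. Put $\delta_i=(1-2\eta)b(i)$ and $\sigma=\frac12+(1-2\eta)\epsilon$.

The true map gives reading $1$ with probability $\sigma$, and the inverted map with probability $1-\sigma$. A map that gives it with probability $v$ has expected log-likelihood
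$$F(v)=\sigma\log v+(1-\sigma)\log(1-v).$$
The coefficient $\Gamma$ of the monomial of degree $k+1$ is the iterated difference of $F$ at $1-\sigma$, with steps $\delta_1,-\delta_2,\dots,-\delta_{k+1}$. Thus
$$\Gamma=(-1)^k\Bigl(\prod_i\delta_i\Bigr)EF^{(k+1)}(\xi),\qquad \xi=1-\sigma+\delta_1U_1-\sum_{i\ge2}\delta_iU_i,$$
where the $U_i$ are independent and uniform on $[0,1]$. The law of $\xi$ is symmetric about $1/2$. Therefore
$$\Gamma=k!\Bigl(\prod_i\delta_i\Bigr)E[\xi^{-k-1}]\,\bigl(\sigma-(-1)^k(1-\sigma)\bigr)\ge(2\sigma-1)\prod_i\delta_i .$$
Let $g$ be the function $H$ for this belief alone. Its value on the full block is
$$F(\sigma)-F(1-\sigma)-\Gamma\le(2\sigma-1)\Bigl(\log\frac\sigma{1-\sigma}-\prod_i\delta_i\Bigr).$$
For small $\epsilon>0$ this value is negative. Denote it by $-\tau$, and let $B=\max|g|$.

*Step 3: coupling the blocks.* Take $m$ disjoint blocks, so that $M=(k+1)m$. Use each block belief with relative frequency $1$, and each possible pair belief with relative frequency $5B/(mc_0)$. Up to a positive factor,
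$$H(y)=\sum_{\text{blocks }J}g(y\cap J)-\frac{5B}m\,\mathrm{cut}(y).$$
The cut is taken in the complete bipartite graph between the $m$ occupied cells and the $km$ empty cells.

Adding a cell to a set of size at most $m/4$ raises the cut by at least $m/2$, and raises the block sum by at most $2B$. So $H$ strictly decreases, which gives (8) for $|y|\le m/4$.

For larger sets, let $j=\min(|y|,M-|y|)$. The second Laplacian eigenvalue of the graph is $m$, so $\mathrm{cut}(y)\ge mj/2$.

- If $m/4<|y|\le M/2$, then $H(y)\le Bj-\frac52Bj\le-Bm/4$.
- If $|y|>M/2$, at most $j$ blocks are not full, and $H(y)\le-\tau m+2Bj-\frac52Bj\le-\tau m$.

Meanwhile $H(u)\ge-kB(1+5k)$ for $|u|\le k$. Hence (8) holds for large $m$.

*Step 4: convergence.* Add a known-pose belief for each cell, at a frequency small enough to preserve the finitely many strict inequalities (8). The survey is now identifying. With positive probability, it begins with $n$ false known-pose readings of each cell. The filter is then $q\propto e^{-n\Lambda|y|}$, and $\omega(q)=e^{-n\Lambda}$.

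Restart time here. Let $\ell_1,\ell_2,\dots$ be the later log-likelihoods, and put $S_t=\sum_{i\le t}I\ell_i$. By (8) and the strong law of large numbers,
$$Y=\sum_{t\ge0}\ \max_{(u,y)\text{ critical}}e^{S_t(y)-S_t(u)}<\infty\quad\text{almost surely}.$$
The law of $Y$ does not depend on $n$. For large $n$, the event $e^{2-n\Lambda}Y\le\min(\omega_0,1/C)$ thus has positive probability.

On this event, Lemma 3 and induction give $q_t\propto qe^{S_t+r_t}$ with $\|r_t\|_\infty\le1$ for all $t$. Indeed, while this bound holds, the values $\omega(q_t)$ sum to at most $e^{2-n\Lambda}Y$. The second part of (8) now gives $q_t(\emptyset)\to1$. *Q.E.D.*

**Remark 2.** The order-$k$ projection of a product over disjoint sets of cells is the product of the projections. Disjoint copies of this instance therefore fail independently. The probability that at least one copy is inverted tends to one with the number of copies.

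## 6 Conclusion

For moment-matching filters with fixed statistics that include the cell marginals, the conflict described in [1] is as severe as it can be. With beliefs on two poses, only the full joint distribution guarantees consistency for every sensor. Choosing marginals adaptively does not help below order $cM/\log M$. With a noisy single-cell sensor, the required order is exactly the number of poses allowed in a belief.

These are worst-case results. The poses in a belief may be far apart, and the true map is chosen to be difficult. Particle filters and filters that revisit past readings are not covered. It remains open which order suffices when the pose error is small and unimodal, and whether the factor $\log M$ in Proposition 1 can be removed.
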